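\documentclass{llncs}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{url}
\usepackage{xspace}

\newcommand{\LTL}{\textnormal{\textsf{LTL}}\xspace}
\newcommand{\LTLMP}{\textnormal{\textsf{LTL}$_{\mathsf{MP}}$}\xspace}
\newcommand{\MP}{\textnormal{\textsf{MP}}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\nextLTL}{\mathsf{X}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}

\title{LTL Realizability with a Mean-Payoff Objective:\\
An Elementary Proof of the 2ExpTime Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can a controller enforce an LTL formula while keeping the mean-payoff of one
weight function at or above a rational threshold? Bohy, Bruy\`ere, Filiot and
Raskin showed that this problem is 2ExpTime-complete. Their upper bound combines
Safra's determinization with an algorithm for mean-payoff parity games. We prove
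it without either, for arbitrary strategies and for weights and thresholds
written in binary. We first show that if the controller can beat each member of
an explicit finite family of environments, then it can beat all environments at
once. A pumping argument then reduces realizability to one reachability game of
doubly exponential size. The proof starts from the semantics of LTL and assumes
only K\"onig's lemma and the attractor algorithm for finite reachability games.
The lower bound is inherited from plain LTL realizability, as in the original
proof.
\end{abstract}

\section{Introduction}

A specification of a reactive system often has two parts. The \emph{qualitative}
part says which executions are correct, and is commonly written in linear
temporal logic (\LTL). The \emph{quantitative} part says how much a correct
execution may cost, for instance on average per step. Bohy, Bruy\`ere, Filiot and
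Raskin~\cite{BBFR} combined the two in the \emph{\LTLMP realizability problem}.
Given a formula, weights on the signals and a threshold, it asks for a controller
under which every execution satisfies the formula and has a mean-payoff that
meets the threshold. Their main theorem is that this problem is
2ExpTime-complete. The two requirements interact even in very small instances.

\begin{example}\label{ex:intro}
A machine may raise an alarm $a$, and its controller may order a maintenance $m$
at a cost of~$1$. The formula $\Box(a\rightarrow\Diamond m)$ demands that every
alarm be attended to. Ordering a maintenance at steps $1,4,9,16,\dots$ satisfies
the formula at average cost~$0$. No finite-state controller does as well: under a
permanent alarm its behavior is ultimately periodic, and the period must contain
a maintenance.
\end{example}

Thus the problem cannot be decided by searching for a finite-state controller.
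The proof in~\cite{BBFR} turns the formula into a B\"uchi automaton, determinizes
it by Safra's construction~\cite{Safra}, and solves the resulting mean-payoff
parity game~\cite{CHJ}. Nearly all of its difficulty lies in the last two steps,
which are quoted.

\paragraph{{\bf Contributions}}
We give a self-contained proof of the upper bound in the setting of that theorem:
one weight dimension, binary encodings, a non-strict threshold and unrestricted
memory. Section~\ref{sec:problem} fixes the definitions. The proof, in
Section~\ref{sec:complexity}, bounds the memory of the \emph{environment} and has
three steps.

\emph{(1)} Among the locally consistent ways of labeling a word by subformulas,
the correct one is identified by knowing which until-subformulas are eventually
always false. This observation gives a family of simple deterministic monitors
for the formula. \emph{(2)} By interleaving strategies, a controller that can
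beat each environment whose only memory is the state of these monitors can beat
all environments. \emph{(3)} Against one such environment, a finite execution
that shows enough progress can be pumped into a winning one. Progress on the
formula and progress on the weights need not occur on the same cycle, so both can
be measured by counters. Realizability is therefore equivalent to a reachability
game on these counters.

The simplification concerns the whole argument, quoted results included. There
are no Safra trees or normal forms for \LTL, there is no recursion on priorities,
and no parity, mean-payoff or energy game is solved. No determinacy theorem for
such games is assumed. The monitors serve only to bound a counter, and the
algorithm does not build them. In Section~\ref{sec:algorithm} we draw two
consequences: an incremental test for unrealizability, and the result
of~\cite{BBFR} that finite memory suffices up to any $\epsilon>0$. We do not
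treat the energy and multi-dimensional variants studied there.

\paragraph{{\bf Related works}}
The other proofs that we know of go through mean-payoff parity games, as does the
recent extension to alternating-time logic in~\cite{Najib}. The algorithms for
these games have been simplified and accelerated several times. They use a
recursion on priorities around a solver for mean-payoff or energy
games~\cite{BMOU,CD,CHS,OpenAI}, progress measures~\cite{DJL}, or separating
automata~\cite{AFGLO}. Safra's construction can be replaced by the Master Theorem
of Esparza, K\v{r}et\'{\i}nsk\'y and Sickert~\cite{EKS}, or by
normalization~\cite{ERS}.

Each of our steps builds on earlier ideas. Step~(1) uses the classical
tableau~\cite{VW} and the breakpoints of Miyano and Hayashi~\cite{MH}. Morgenstern
and Schneider~\cite{MS} exploited the backward determinism of the tableau for
determinization. Guessing which subformulas recur comes from~\cite{EKS}, where
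two guessed sets are checked by a mutual induction on rewritten formulas. Here
one set and Lemma~\ref{lem:runs} suffice. Step~(2) is the edge induction of
Gimbert and Zielonka~\cite{GZ} and Kopczy\'nski~\cite{Kop}, which we reprove. That
the opponent needs no memory in mean-payoff parity games is known~\cite{BMOU}.

Step~(3) attaches counters to runs, as in Safraless and bounded
synthesis~\cite{KV,SF,FJR}. Its closest relative is the separating automaton of
Anand et al.~\cite{AFGLO}, in which the resets of an automaton for the weights
drive an automaton for the parity condition. That construction applies to
explicit game graphs, and takes both automata and positional determinacy from
other works. We also borrow the small shift of the weights from~\cite{CD} and the
increasingly long loops from~\cite{CHJ}. What we add is the short construction in
step~(1) and the direct reduction from the tableau in step~(3). The Safraless
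procedure given in~\cite{BBFR} differs from ours in two respects: it decides
realizability under finite memory, and its completeness is derived from
determinization and energy parity games.

\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

\paragraph{Linear temporal logic --}
Let $P$ be a finite set of signals and $\Sigma_P=2^P$. Formulas are built from
the signals with $\neg$, $\vee$, $\nextLTL$ and $\until$. They are evaluated at
the positions of a word $u=\sigma_0\sigma_1\dots\in\Sigma_P^\omega$. A signal $p$
holds at $k$ if $p\in\sigma_k$, and $\nextLTL\psi$ holds at $k$ if $\psi$ holds
at $k+1$. The formula $\psi\until\chi$ holds at $k$ if $\chi$ holds at some
$j\geq k$ and $\psi$ holds at $k,\dots,j-1$. The Boolean connectives and the
abbreviations $\Diamond,\Box$ have their usual meaning. We write $u\models\phi$
if $\phi$ holds at position~$0$, and $u(k)$ for $\sigma_0\dots\sigma_{k-1}$.

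\paragraph{\LTL realizability --}
Let $P=I\uplus O$, $\Sigma_I=2^I$ and $\Sigma_O=2^O$. In round $k=0,1,\dots$,
Player~$O$ (the controller) picks $o_k\in\Sigma_O$, and then Player~$I$ (the
environment) picks $i_k\in\Sigma_I$. The \emph{outcome} is the word with letters
$\sigma_k=o_k\cup i_k$. A \emph{strategy} chooses the next move of a player as a
function of all earlier moves. It is \emph{finite-memory} if a finite-state
transducer computes it. A formula is \emph{realizable} if Player~$O$ has a
strategy all of whose outcomes satisfy it. We use the following classical result
for the lower bound only.

\begin{theorem}[\cite{PR,Rosner}]\label{thm:hard}
Deciding whether an \LTL formula is realizable is 2ExpTime-hard.
\end{theorem}

\subsection{Realizability with a mean-payoff objective}

Each literal over $P$ is given an integer weight. The weight $w(\sigma)$ of a
letter is the total weight of the literals that it makes true, and $w$ extends
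additively to finite words. For a formula $\phi$ and $u\in\Sigma_P^\omega$, put
\[
\MP(u)=\liminf_{k\to\infty}\frac{w(u(k))}{k},
\qquad
\Val(u)=\begin{cases}\MP(u)&\text{if }u\models\phi,\\
-\infty&\text{otherwise.}\end{cases}
\]
We call $\phi$ \emph{\MP-realizable} for a threshold $\nu\in\mathbb{Q}$ if
Player~$O$ has a strategy all of whose outcomes $u$ satisfy $\Val(u)\geq\nu$. The
\emph{\LTLMP realizability problem} is to decide this, given $\phi$, $I$, $O$,
the weights and $\nu$, with all numbers in binary.

\section{Computational complexity of \LTLMP realizability}
\label{sec:complexity}

This section proves the main theorem of~\cite{BBFR}.

\begin{theorem}\label{thm:main}
The \LTLMP realizability problem is 2ExpTime-complete.
\end{theorem}

The upper bound holds for arbitrary integer weights on letters. If $\nu=a/b$ with
$b\geq1$, we may therefore replace each $w(\sigma)$ by $b\cdot w(\sigma)-a$, and
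\emph{we assume from now on that $\nu=0$}. Let $W$ be the maximum of $1$ and the
numbers $|w(\sigma)|$. It is at most exponential in the size of the input.

\subsection{Runs and monitors}\label{subsec:monitors}

\paragraph{Runs --}
Let $\phi$ have $n$ subformulas. Those of the form $\psi\until\chi$ are its
\emph{untils}. A \emph{type} is any set of subformulas, and $T$ is the set of the
$2^n$ types. For a letter $\sigma$ and a type $t'$, define the type
$t=\sigma\cdot t'$ by induction on subformulas:
\[
\begin{array}{rcl}
p\in t&\iff&p\in\sigma,\\
\neg\psi\in t&\iff&\psi\notin t,\\
\psi\vee\chi\in t&\iff&\psi\in t\text{ or }\chi\in t,\\
\nextLTL\psi\in t&\iff&\psi\in t',\\
\psi\until\chi\in t&\iff&\chi\in t\text{ or }
  (\psi\in t\text{ and }\psi\until\chi\in t').
\end{array}
\]
A \emph{run} on $u=\sigma_0\sigma_1\dots$ is a sequence of types $t_0t_1\dots$
such that $t_j=\sigma_j\cdot t_{j+1}$ for all $j$. Runs $t_0\dots t_k$ on $u(k)$
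are defined in the same way. A type $t$ \emph{settles} $\psi\until\chi$ if
$\chi\in t$ or $\psi\until\chi\notin t$. A run is \emph{fair on $(s,k]$} if every
until is settled by one of $t_{s+1},\dots,t_k$. An infinite run is \emph{fair} if
it settles every until infinitely often.

Let $\tau_j$ be the set of subformulas that hold at position $j$ of $u$. By the
semantics of \LTL, $\tau=\tau_0\tau_1\dots$ is a fair run. We call it the
\emph{true run}. Every other run goes wrong in one particular way.

\begin{lemma}\label{lem:runs}
Let $t_0t_1\dots$ be a run on $u\in\Sigma_P^\omega$ other than $\tau$. Then there
is an until $\theta=\psi\until\chi$ such that $\theta\notin\tau_j$,
$\theta\in t_j$ and $\chi\notin t_j$ for all large $j$. In particular, $\tau$ is
the only fair run on $u$.
\end{lemma}

\begin{proof}
Let $\theta$ be a shortest subformula on which the two runs disagree, say at
position $k$. They agree everywhere on the proper subformulas of $\theta$, so the
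first four rules leave only the case $\theta=\psi\until\chi$. By the last rule, a
disagreement on $\theta$ at $j$ implies that $\chi$ is in neither $t_j$ nor
$\tau_j$, and that the runs disagree on $\theta$ at $j+1$. This therefore applies
to all $j\geq k$. As $\chi$ never holds from position $k$ on, neither does
$\theta$. Hence $\theta\notin\tau_j$ and $\theta\in t_j$ for all $j\geq k$.
\qed\end{proof}

\paragraph{Tables --}
On a finite word $x$, exactly one run ends in each type. The run on $x\sigma$
that ends in $t$ extends the run on $x$ that ends in $\sigma\cdot t$. A
deterministic automaton can thus keep a record about every run in a \emph{table}
indexed by $T$: on reading $\sigma$, it obtains the new entry at $t$ by updating
the old entry at $\sigma\cdot t$. We use this device twice.

\paragraph{Monitors --}
For each set $X$ of untils we define a \emph{monitor}. It looks for a violation
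of $\phi$ on the assumption that the untils in $X$ are eventually always false.
At time $k\geq1$, having read $u(k)$, it may flash red or green. Let $r$ be the
time of its latest red flash before $k$, and $g$ the time of its latest flash of
either color before $k$, each being $0$ if there is none. A run $t_0\dots t_k$ on
$u(k)$ is \emph{live} if $\phi\notin t_0$ and $t_j\cap X=\emptyset$ for
$r<j\leq k$. The monitor flashes
\begin{itemize}
\item \emph{red} if there is no live run;
\item \emph{green} if there is a live run, and all live runs are fair on $(g,k]$.
\end{itemize}

\begin{lemma}\label{lem:monitors}
We have $u\not\models\phi$ iff some monitor flashes red finitely often and green
infinitely often on $u$.
\end{lemma}

\begin{proof}
Take such a monitor, and let $r$ be the time of its last red flash ($0$ if there
is none). There is a live run at every time $k>r$, and its prefixes that end
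after time $r$ are live. By K\"onig's lemma, some infinite run is live at all
times after $r$. It is fair between any two green flashes after $r$, so it is the
true run by Lemma~\ref{lem:runs}. Thus $\phi\notin\tau_0$.

Conversely, let $\phi\notin\tau_0$, and let $X$ be the set of untils that hold at
only finitely many positions. The true run avoids $X$ from some time on. If the
monitor of $X$ flashes red after that time, the true run is live ever after. So
there are finitely many red flashes. Suppose that there are also finitely many
green ones, and let $g$ be the time of the last flash ($0$ if there is none). At
every time $k>g$, some live run is not fair on $(g,k]$, and its prefixes that end
after time $g$ have the corresponding property. K\"onig's lemma gives an infinite
run that eventually avoids $X$ and is not fair. This run is not $\tau$, so by
Lemma~\ref{lem:runs} some $\theta\in X$ belongs to all but finitely many of its
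types. This is a contradiction.
\qed\end{proof}

A monitor only has to record, for each run, whether $\phi\in t_0$, whether the
run has avoided $X$ since the latest red flash, and which untils it has settled
since the latest flash. It updates this table, reads off its flash, and resets
the records accordingly. There are at most $2^n$ monitors, each with $2^n$
entries of at most $n+2$ bits. Together they form a complete deterministic
automaton $(Q,q_0,\delta)$ over $\Sigma_P$, with flashes on its transitions, such
that
\begin{equation}\label{eq:bound}
|Q|\cdot|T|\ \leq\ 2^{(n+2)4^n+n}\ <\ \KK,
\qquad\text{where }\KK=2^{(n+3)4^n}.
\end{equation}

\subsection{Simple environments}\label{subsec:simple}

A \emph{simple environment} is a map $f:Q\times\Sigma_O\to\Sigma_I$. It stands
for the strategy of Player~$I$ that answers $o$ by $f(q,o)$, where $q$ is the
state of the monitors after the completed rounds. These are the only environments
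that matter, and they can be considered one at a time.

\begin{proposition}\label{prop:simple}
If every simple environment has some outcome $u$ with $\Val(u)\geq0$, then $\phi$
is \MP-realizable.
\end{proposition}

\begin{proof}
View the game as played from $q_0$ on a graph $G$. At $q\in Q$, Player~$O$ picks
$o$ and moves to $(q,o)$. At $(q,o)$, Player~$I$ has one edge for each
$i\in\Sigma_I$. It leads to $\delta(q,o\cup i)$ and is labeled by the weight
$w(o\cup i)$ and by the flashes of that transition. Call an infinite sequence of
labels \emph{good} if
\begin{itemize}
\item[(a)] every monitor that flashes green infinitely often flashes red
infinitely often, and
\item[(b)] for every $\eta>0$ there is a $C$ such that, for all $k$, the first
$k$ weights sum to at least $-\eta k-C$.
\end{itemize}
Condition~(b) says that the mean-payoff is at least $0$. By
Lemma~\ref{lem:monitors}, a play has good labels iff its outcome has value at
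least $0$. Adding or deleting a finite prefix preserves goodness. Moreover,
\emph{any interleaving of two good sequences is good}. For~(a), a monitor with
infinitely many green flashes has infinitely many in one of the two sequences.
For~(b), a prefix of the interleaving consists of a prefix of each sequence, so
the two constants add up.

A \emph{restriction} of $G$ is obtained by deleting edges of Player~$I$, leaving
at least one at each of his vertices. We show, by induction on the number of
edges, that in every restriction $H$ Player~$O$ can force a good play from $q_0$.
The case $H=G$ is the proposition.

If Player~$I$ has just one edge at each of his vertices, then $H$ describes a
simple environment, and Player~$O$ follows the outcome given by the hypothesis.
Otherwise, split the edges leaving some vertex $v$ of Player~$I$ into nonempty
sets $E_1$ and $E_2$. Let $H_j$ be $H$ with only $E_j$ kept at $v$. By induction,
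Player~$O$ has a winning strategy $\lambda_j$ in $H_j$. If no play of $\lambda_2$
visits $v$, then $\lambda_2$ also wins in $H$. So let $h$ be a finite play of
$\lambda_2$ in $H_2$ that ends in $v$.

To play in $H$, Player~$O$ maintains two imagined plays: $\pi_1$ in $H_1$,
initially just $q_0$, and $\pi_2$ in $H_2$, initially $h$. One of them is
\emph{active}, at first $\pi_1$. While $\pi_j$ is active, Player~$O$ moves as
$\lambda_j$ prescribes after $\pi_j$. Each edge of the real play is appended to
the active play, except that when Player~$I$ leaves $v$ by an edge of $E_j$, the
play $\pi_j$ is made active first. The active play always ends in the current
vertex and the other one in $v$. Hence each $\pi_j$ remains a play of $\lambda_j$
in $H_j$, and it is good if it grows forever.

If only one imagined play grows forever, the real play shares a suffix with it.
Otherwise the real play interleaves $\pi_1$ with a suffix of $\pi_2$. In both
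cases the real play is good.
\qed\end{proof}

\subsection{Reduction to a reachability game}\label{subsec:reduction}

Fix an integer $K\geq1$, and put
\[
\hat w(\sigma)=K\cdot w(\sigma)+1,\qquad B=K(KW+1).
\]
Cut a word from left to right into \emph{blocks}, ending each block as soon as
its total $\hat w$-weight leaves the interval $[0,B]$. The last block may remain
unfinished. A finished block is \emph{high} if its $\hat w$-weight exceeds $B$.

A run on $u$ \emph{scores} at time $k$ if $u(k)$ ends with a high block and the
run is fair on $(s,k]$, where $s$ is the previous time at which it scored ($0$ if
there is none). In the game $R_K$, the players move as before, and Player~$O$
wins if \emph{some prefix of the outcome has a run with $\phi\in t_0$ that scores
$K$ times}.

\begin{proposition}\label{prop:reduction}
If $\phi$ is \MP-realizable, then Player~$O$ wins $R_K$ for every $K\geq1$. If
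Player~$O$ wins $R_{\KK}$, then $\phi$ is \MP-realizable.
\end{proposition}

We need one lemma for each direction.

\begin{lemma}\label{lem:sound}
For every $K\geq1$, every outcome $u$ with $\Val(u)\geq0$ is winning for
Player~$O$ in $R_K$.
\end{lemma}

\begin{proof}
As $\MP(u)\geq0$, the sums $\hat w(u(k))=K\cdot w(u(k))+k$ tend to $+\infty$. A
finished block that is not high has negative $\hat w$-weight, and an unfinished
one has $\hat w$-weight at most $B$. So $u$ has infinitely many high blocks. The
true run is fair, hence it scores infinitely often, and $\phi\in\tau_0$.
\qed\end{proof}

\begin{lemma}\label{lem:pump}
If a simple environment $f$ has an outcome that is winning for Player~$O$ in
$R_{\KK}$, then it has an outcome $u$ with $\Val(u)\geq0$.
\end{lemma}

\begin{proof}
Let $K=\KK$. Consider the graph on $Q\times T$ with the edges
\[
(q,\sigma\cdot t)\xrightarrow{\ \sigma\ }(\delta(q,\sigma),t),
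\qquad\text{where } q\in Q,\ t\in T,\ o\in\Sigma_O
\text{ and }\sigma=o\cup f(q,o).
\]
A walk from $\{q_0\}\times T$ is the same thing as a word consistent with $f$
together with a run on it. By hypothesis there is a walk from some $(q_0,t_0)$,
with $\phi\in t_0$, whose run scores $K$ times. By~\eqref{eq:bound} the graph has
fewer than $K$ vertices, so the walk is at the same vertex at two scoring times
$s<s'$. Let $c$ be the closed walk between them. Every until is settled somewhere
on $c$. Since blocks end at both $s$ and $s'$, the walk $c$ also contains the
whole high block that ends at $s'$.

Remove simple cycles from this high block until a simple path remains. The path
has fewer than $K$ edges, so its $\hat w$-weight is at most $B$. One of the
removed cycles, say $d$, therefore satisfies
\[
0<\hat w(d)=K\cdot w(d)+|d|<K\cdot(w(d)+1).
\]
As $w(d)$ is an integer, $w(d)\geq0$.

Choose a vertex $z$ of $d$. It lies on $c$, so we may rotate $c$ and $d$ to start
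at $z$. Let $h$ be a walk from $(q_0,t_0)$ to $z$, and let $u$ be the word read
along
\[
h\;c\,d\;c\,d^2\;c\,d^3\cdots.
\]
It is an outcome of $f$. The run along this walk is fair, so it is the true run
by Lemma~\ref{lem:runs}, and $u\models\phi$. The first $k$ edges meet only
$O(\sqrt k)$ copies of $c$ and at most one incomplete copy of $d$, while complete
copies of $d$ have nonnegative weight. Thus $w(u(k))\geq-O(\sqrt k)$, and
$\MP(u)\geq0$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:reduction}]
The first claim follows from Lemma~\ref{lem:sound}. For the second, play a
winning strategy for $R_{\KK}$ against any simple environment $f$. By
Lemma~\ref{lem:pump}, $f$ has an outcome of value at least $0$. Now apply
Proposition~\ref{prop:simple}.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A deterministic automaton can detect that Player~$O$ has won $R_K$. It stores the
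$\hat w$-weight of the unfinished block, together with a table that records, for
each run, whether $\phi\in t_0$, how often the run has scored (up to $K$), and
which untils it has settled since it last scored. Its target states are those
with an entry showing $\phi\in t_0$ and $K$ scores. The number of states is at
most
\[
(B+1)\cdot\bigl(2^{n+1}(K+1)\bigr)^{2^n},
\]
which is $2^{2^{O(n)}}\cdot W$ for $K=\KK$. Splitting each transition into a move
of Player~$O$ and a move of Player~$I$ turns $R_{\KK}$ into a reachability game
on a graph of size $2^{2^{O(n)}}\cdot W\cdot|\Sigma_P|$. This graph can be built,
and the attractor of the target computed, in time polynomial in that bound and
the input size. By Proposition~\ref{prop:reduction}, the problem is in 2ExpTime.

When all weights and the threshold are $0$, \MP-realizability is plain
realizability. Hardness thus follows from Theorem~\ref{thm:hard}.
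\qed\end{proof}

\section{Incremental algorithm and finite-memory strategies}
\label{sec:algorithm}

Theorem~\ref{thm:main} is now proved. We record two further consequences of the
argument, still with the threshold normalized to~$0$.

\paragraph{Unrealizability --}
For Player~$I$, each $R_K$ is a safety game on a finite graph. If Player~$O$ does
not win it, then Player~$I$ wins with finite memory by staying outside the
attractor. Proposition~\ref{prop:reduction} and Lemma~\ref{lem:sound} give the
following.

\begin{corollary}\label{cor:incremental}
The formula $\phi$ is not \MP-realizable iff Player~$I$ wins $R_K$ for some
$K\leq\KK$. For any $K\geq1$, all outcomes of a winning strategy of Player~$I$ in
$R_K$ have negative value.
\qed\end{corollary}

One may therefore try increasing values of $K$ and stop as soon as Player~$I$
wins. In contrast, the incremental procedure of~\cite{BBFR} must reach its
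theoretical bounds before it can give a negative answer. Our test concerns
arbitrary controllers, so it does not reject instances that are realizable only
with infinite memory. We have not implemented it.

\begin{example}
In Example~\ref{ex:intro}, give both $m$ and $a$ the weight $-1$, and their
negations the weight $0$. Under a permanent alarm, every letter has
$\hat w$-weight at most $0$ for $K=1$, so no block is high. Player~$I$ already
wins $R_1$.
\end{example}

\paragraph{Finite-memory strategies --}
Infinite memory enters our proof only through the growing powers of $d$ in
Lemma~\ref{lem:pump}. Fixing the power gives the approximation result
of~\cite{BBFR}.

\begin{corollary}\label{cor:finite}
If $\phi$ is \MP-realizable, then for every $\epsilon>0$ Player~$O$ has a
finite-memory strategy all of whose outcomes have value at least $-\epsilon$.
\end{corollary}

\begin{proof}
Player~$O$ wins $R_{\KK}$, so the proof of Lemma~\ref{lem:pump} provides walks
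$h,c,d$ for each simple environment. For large $j$, the outcome read along
$h(c\,d^j)^\omega$ has value at least $-\epsilon$. Repeat the proof of
Proposition~\ref{prop:simple} with these outcomes, after adding $\epsilon$ to
every weight in the labels. (That proof does not need integer weights.) In the
base case Player~$O$ follows an ultimately periodic word, which takes finite
memory. In the induction step it is enough to store the current vertex, the index
of the active play, and the memory states of $\lambda_1$ after $\pi_1$ and of
$\lambda_2$ after $\pi_2$.
\qed\end{proof}

\end{document}
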